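# Beyond Known Geometry: Nearly Instance-Optimal Stochastic Convex Optimization from Samples, in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex objective $F$ given $T$ independent convex losses whose mean is $F$. We show that one parameter-free estimator, the average of empirical minimizers over all half-samples, adapts to the shape of every such objective. If each loss differs from $F$ by a $\sigma$-Lipschitz function, the expected excess cost is bounded in terms of a local complexity of $F$, which measures how much a random linear perturbation can lower its minimum. The bound needs no smoothness or curvature, and its constants depend on neither the norm nor the dimension.

For every $F$ we also prove a lower bound, valid for all algorithms, on small linear perturbations of $F$. The two bounds agree up to constants when the local complexity grows polynomially in $\sigma$. In general they agree up to a factor $O(\sqrt{\log T})$ in $\sigma$ and a polynomially small additive term.

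The same estimator has expected excess cost at most $8G^2/(\lambda T)$ whenever $F$ is $\lambda$-strongly convex in an arbitrary norm and the sample subgradients have second moment at most $G^2$ in the dual norm. The individual losses need only be convex. Earlier bounds lose a factor of $\log d$ in the $\ell_1$ norm, and up to $d$ in other norms. All our results assume full access to the sampled losses.

## 1 Introduction

How accurately can a convex function be minimized from a finite sample? Worst-case theory answers this question one class of functions at a time, with an algorithm designed for each class. Outside Euclidean space the design includes a regularizer suited to the norm, and the quality of that regularizer appears in the guarantee.

The estimation error, however, depends only on the objective and the noise. One may therefore hope to compute it for each objective separately, and to attain it without being told the geometry. This paper does both, up to a small gap that we state below.

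Formally, let $\mathcal K\subset\mathbb R^d$ be compact and convex, and consider the problem

$$\min_{x\in\mathcal K}F(x),\qquad F(x)=\mathbb E_Z[f(x,Z)],$$

where every loss $f(\cdot,z)$ is convex and possibly non-smooth. An algorithm is given the functions $f(\cdot,z_1),\dots,f(\cdot,z_T)$ for independent samples $z_t$, and returns a point $\bar x$. Its *excess cost* is $F(\bar x)-F(x^\star)$, where $x^\star$ minimizes $F$. We fix an arbitrary norm $\|\cdot\|$ with dual $\|\cdot\|_\star$. We say that the *noise is $\sigma$-Lipschitz* if $f(\cdot,z)-F$ is $\sigma$-Lipschitz for every $z$.

Our measure of difficulty is the *local complexity*

$$\psi_T(F,\sigma)=\max_{\|g_1\|_\star,\dots,\|g_T\|_\star\le\sigma}\ \mathbb E_\epsilon\max_{x\in\mathcal K}\left\{\frac1T\sum_{t=1}^T\epsilon_t\,g_t\cdot(x-x^\star)-\big(F(x)-F(x^\star)\big)\right\},\tag{1}$$

where the $\epsilon_t$ are independent uniform signs. It is the expected amount by which a linear perturbation, of the size of the sampling error, lowers the minimum of $F$ below the perturbed value at $x^\star$.

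Our algorithm, Half-Sample-ERM, minimizes the empirical cost on every half of the sample and averages the minimizers. It uses no norm and has no parameters. Our main result is that its performance is governed by (1).

**Theorem 1.** *Assume that the losses are convex and the noise is $\sigma$-Lipschitz. The output $\bar x$ of Half-Sample-ERM satisfies*

$$\mathbb E[F(\bar x)]-F(x^\star)\le\sum_{j\ge1}2^{-j}\,\psi_T(F,46j\sigma).$$

*If $D$ is the diameter of $\mathcal K$, then for every integer $1\le k\le T/2$ it also satisfies*

$$\mathbb E[F(\bar x)]-F(x^\star)\le\psi_T(F,32\sqrt k\,\sigma)+2^{2-k}\sigma D.$$

No lower bound can hold for a single objective, since an algorithm might simply output its minimizer. As is usual in local minimax theory, we therefore perturb the objective slightly.

**Theorem 2.** *Let $F$ be any continuous convex function on $\mathcal K$, and let $\sigma>0$ and $T\ge1$. There is a random problem with convex losses, $\sigma$-Lipschitz noise, and objective $F_\xi(x)=F(x)+\xi\cdot(x-x^\star)$, for which the following hold.*

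1. *Every algorithm using $T$ samples has expected excess cost at least $\frac13\psi_T(F,\sigma/4)$, even if it knows $F$ and the distribution of $\xi$.*
2. *The perturbation is small, in that $\mathbb E[F_\xi(x^\star)-\min F_\xi]\le\psi_T(F,\sigma/2)$. It does not make the problem much harder, in that $\mathbb E[\psi_T(F_\xi,s)]\le\psi_T(F,2s)$ for all $s\ge\sigma/2$.*

Suppose that $\psi_T(F,t\sigma/4)\le At^p\,\psi_T(F,\sigma/4)$ for all $t\ge1$. Then the two theorems agree up to a factor depending only on $A$ and $p$. By part 2, this holds both on $F$ and on the hard perturbations of $F$. For an arbitrary $F$, taking $k$ of order $\log T$ leaves a factor $O(\sqrt{\log T})$ in the noise level and a polynomially small additive term. We do not know whether this gap can be closed.

The most prominent special case is strong convexity. Hazan and Kale [2014] proved the rate $O(G^2/(\lambda T))$ when $F$ is strongly convex with respect to the Bregman divergence of a known regularizer. If $F$ is only assumed strongly convex with respect to a norm, the known bounds acquire a geometric factor [Juditsky and Nesterov, 2014]. We show that this factor is not part of the estimation error.

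**Theorem 3.** *Assume that the losses are convex, that $F$ is $\lambda$-strongly convex with respect to $\|\cdot\|$, and that the sample subgradients are $G$-bounded (see Section 2.1). The output of Half-Sample-ERM satisfies*

$$\mathbb E[F(\bar x)]-F(x^\star)\le\frac{8G^2}{\lambda(T+1)}.$$

The bound holds for all norms at once, since the algorithm refers to none of them. The following table compares it with the best earlier bounds that we know of, for convex losses with a strongly convex mean. The earlier bounds use only one gradient per sample.

| Norm | Earlier bound | This paper |
|---|---|---|
| $\ell_2$ | $O(G^2/(\lambda T))$ [Hazan and Kale, 2014] | $8G^2/(\lambda T)$ |
| $\ell_1$ | $O(G^2\log d/(\lambda T))$ [Juditsky and Nesterov, 2014] | $8G^2/(\lambda T)$ |
| arbitrary | $O(G^2d/(\lambda T))$, by reduction to $\ell_2$ | $8G^2/(\lambda T)$ |

The rate also holds with high probability. This needs no assumption beyond second moments, and there is no $\log\log T$ term.

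**Theorem 4.** *Under the assumptions of Theorem 3, for every $\delta\in(0,1)$ there is an algorithm, given only $\delta$ and the $T$ losses, whose output satisfies*

$$F(\bar x)-F(x^\star)\le O\left(\frac{G^2\log(2/\delta)}{\lambda T}\right)$$

*with probability at least $1-\delta$. The hidden constant is absolute.*

These are results about samples, and we make no claim for the gradient oracle model. Theorem 1 cannot hold there: when $\sigma=0$, one loss reveals $F$, while one gradient does not.

The main difficulty is that localization has to be done without knowing where to localize. Restart schemes confine the search to a ball, and so they pay for the complexity of the whole ball. The sublevel sets of $F$ can be much simpler than balls, but the algorithm does not know them. We use $F$ itself as the regularizer, in the analysis only. The instability of an average of empirical minimizers is charged to the excess cost of a slightly smaller average. This gives a recursion that halves the excess cost at each step, until it reaches the local complexity.

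### 1.1 Related Work

When each individual loss is strongly convex, empirical risk minimization (ERM) is stable and has rate $O(G^2/(\lambda T))$ [Bousquet and Elisseeff, 2002, Shalev-Shwartz et al., 2009]. Strong convexity of $F$ alone does not suffice for ERM. Following Shalev-Shwartz et al. [2009], take $f(x,z)=\sum_jz_jx_j^2$ on the Euclidean unit ball, with $z$ uniform in $\{0,1\}^d$ and $d=2^T$. Then $F=\frac12\|x\|_2^2$, but with constant probability some basis vector is an empirical minimizer. Feldman [2016] and Burla and Livni [2026] give stronger failures of ERM.

Local and offset Rademacher complexities are the standard route to fast rates [Bartlett et al., 2005, Koltchinskii, 2006, Liang et al., 2015], and (1) is an offset complexity. That theory relies on uniform convergence of the losses, which fails in the example above. The quantity (1) involves only linear functions, although our losses are arbitrary convex functions.

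Zhu et al. [2016] introduced local minimax complexity for stochastic convex optimization with a gradient oracle, and attained it up to logarithms in one dimension. Duchi and Ruan [2021] give an asymptotic theory for smooth problems, and Jiang and Pananjady [2026] give finite-sample results for smooth strongly convex problems. Rates under power-type curvature appear in Juditsky and Nesterov [2014] and Ramdas and Singh [2013]. Harvey et al. [2019] removed the $\log\log T$ term from the Euclidean high probability bound, under bounded noise.

Our estimator is a form of bagging [Breiman, 1996, Bühlmann and Yu, 2002], which is also known to give strong guarantees in classification [Larsen, 2023, Montasser, 2026]. Soloff et al. [2024a,b] showed that bagging stabilizes any algorithm, in terms of the size of its output set. We instead bound the instability by the excess cost itself, which is what allows localization.

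Two further ideas come from earlier work. Writing the discrete derivatives of a smoothed function as correlations with fresh randomness is the device of Ivanisvili et al. [2020]. The halving recursion is modeled on the epoch analysis of Hazan and Kale [2014], although our algorithm has no epochs.

## 2 Setup and Background

This section lists the assumptions and the elementary properties of the local complexity.

### 2.1 Stochastic Convex Optimization

All maps below are assumed measurable. Assumptions 1 and 2 hold throughout. The others are used only where stated.

1. The set $\mathcal K\subset\mathbb R^d$ is compact and convex. Each $f(\cdot,z)$ is convex and continuous on $\mathcal K$, and $\mathbb E\max_{x\in\mathcal K}|f(x,Z)|<\infty$.

2. We have a rule that maps any tuple of losses to a minimizer of their sum over $\mathcal K$. Ties may be broken in any way that depends only on that tuple.

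3. Write $h(x,z)=f(x,z)-F(x)$ for the noise. We use two kinds of bounds.

   (a) The subgradients are **$G$-bounded** if there are subgradients $\hat g(x,z)$ of $f(\cdot,z)$ at $x$ with $\mathbb E\|\hat g(x,Z)\|_\star^2\le G^2$ for every $x\in\mathcal K$.

   (b) Nonempty compact sets $\mathcal G(z)\subset\mathbb R^d$ form a **noise envelope** if, for all $z$ and all $x,y\in\mathcal K$,
   $$h(x,z)-h(y,z)\le\max_{g\in\mathcal G(z)}g\cdot(x-y).$$
   For $\sigma$-Lipschitz noise, the dual ball of radius $\sigma$ is an envelope. For linear noise, a single point is an envelope.

4. For $q\ge2$, the objective is **$(\lambda,q)$-uniformly convex** if, for all $x,y\in\mathcal K$ and $\alpha\in[0,1]$,
   $$F(\alpha y+(1-\alpha)x)\le\alpha F(y)+(1-\alpha)F(x)-\tfrac\lambda q\,\alpha(1-\alpha)\|x-y\|^q.$$
   The case $q=2$ is **$\lambda$-strong convexity**. Letting $\alpha\to0$ shows that every subgradient $g$ of $F$ at $x$, relative to $\mathcal K$, satisfies
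   $$F(y)\ge F(x)+g\cdot(y-x)+\tfrac\lambda q\|y-x\|^q.\tag{2}$$

The following fact is Lemma 1 of Hazan and Kale [2014]. We repeat its short proof.

**Lemma 1.** *If $F$ is $\lambda$-strongly convex and the subgradients are $G$-bounded, then $F(x)-F(x^\star)\le2G^2/\lambda$ on $\mathcal K$.*

*Proof.* The vector $\mathbb E\,\hat g(x,Z)$ is a subgradient of $F$ at $x$ with dual norm at most $G$. Since $0$ is a subgradient at $x^\star$, we get $\frac\lambda2\|x-x^\star\|^2\le F(x)-F(x^\star)\le G\|x-x^\star\|$. The claim follows. □

### 2.2 Local Complexity

Define the centered conjugate of $F$ by

$$\Phi(w)=\max_{x\in\mathcal K}\big\{w\cdot(x-x^\star)-(F(x)-F(x^\star))\big\}.$$

It is convex and nonnegative, with $\Phi(0)=0$ and $\Phi(w)\le D\|w\|_\star$. Consequently

$$\Phi(tw)\ge t\,\Phi(w)\qquad\text{for }t\ge1.\tag{3}$$

By definition, every $x\in\mathcal K$ satisfies

$$w\cdot(x-x^\star)\le\tfrac12\big(F(x)-F(x^\star)\big)+\tfrac12\Phi(2w).\tag{4}$$

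Given a noise envelope, put

$$\varphi_r(s)=\mathbb E_{z_1,\dots,z_r}\ \max_{g_a\in\mathcal G(z_a)}\ \mathbb E_\epsilon\,\Phi\Big(\frac sr\sum_{a=1}^r\epsilon_ag_a\Big).$$

We abbreviate $\psi_r(F,s)$ to $\psi_r(s)$. If the envelope is the dual ball of radius $\sigma$, then $\varphi_r(s)=\psi_r(s\sigma)$. Neither quantity depends on the choice of minimizer $x^\star$, because the signs have mean zero. Both inherit property (3), and in particular both are nondecreasing in $s$.

**Lemma 2.** *For $1\le r\le T$ and $s\ge0$,*

$$\psi_r(s)\le\psi_T\big(2s\sqrt{T/r}\big),\qquad\psi_T(s)\le\psi_{3T}(2s),\qquad\psi_{3T}(s)\le\psi_T(s).$$

*Proof.* Let $k=\lfloor T/r\rfloor$ and $\mu_k=\mathbb E|\epsilon_1+\dots+\epsilon_k|$. Take vectors $g_1,\dots,g_r$ attaining $\psi_r(s)$. Multiply each by $T/(r\mu_k)$, repeat it $k$ times, and pad the list with zeros to length $T$.

The signed average of the new list is $\frac1{r\mu_k}\sum_aS_ag_a$, where the $S_a$ are independent sums of $k$ signs. Each $S_a$ is distributed as $|S_a|$ times an independent sign. Jensen's inequality over the magnitudes $|S_a|$ gives

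$$\psi_r(s)\le\psi_T\Big(\frac{sT}{r\mu_k}\Big).$$

Khintchine's inequality gives $\mu_k\ge\sqrt{k/2}$ [Szarek, 1976], and $k\ge T/(2r)$. This proves the first claim. The second follows from the same display, since $\mu_3=3/2$. For the third, write a signed average of $3T$ vectors as the mean of three signed averages of $T$ vectors, and use the convexity of $\Phi$. □

## 3 The Algorithm and its Analysis

Write $f_i=f(\cdot,z_i)$, $h_i=f_i-F$ and $[\ell]=\{1,\dots,\ell\}$.

---

**Algorithm 1** Half-Sample-ERM

1. **Input:** losses $f_1,\dots,f_T$. Set $m=\lceil T/2\rceil$.
2. **for** each $A\subseteq[T]$ with $|A|=m$ **do**
3. &emsp; Let $y(A)$ be the minimizer of $\sum_{i\in A}f_i$ over $\mathcal K$ given by assumption 2, with the losses listed in increasing order of index.
4. **end for**
5. **return** $\bar x=\binom Tm^{-1}\sum_Ay(A)$.

---

The full average is convenient for the analysis, but it need not be computed. If $F$ is $L$-Lipschitz, averaging $B$ independent random half-samples increases the expected cost by at most $LD\sqrt{d/B}$. This follows from a variance computation in a Euclidean norm within a factor $\sqrt d$ of $\|\cdot\|$, which exists by John's theorem.

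The main result of this section allows the size and shape of the noise to vary with the sample. It implies Theorem 1.

**Theorem 5.** *Fix a noise envelope. For all $k\ge0$ and all positive integers $r_1,\dots,r_k$ with sum at most $T/2$,*

$$\mathbb E[F(\bar x)]-F(x^\star)\le\sum_{j=1}^k2^{-j}\varphi_{r_j}(8)+2^{-k-1}\varphi_1(8).\tag{5}$$

*In particular, with $r_j=\max\{1,\lfloor T/(4j^2)\rfloor\}$, which satisfies $r_j\ge T/(8j^2)$,*

$$\mathbb E[F(\bar x)]-F(x^\star)\le\sum_{j\ge1}2^{-j}\varphi_{r_j}(8).\tag{6}$$

The proof interpolates between a single empirical minimizer and the output. For $I\subseteq[T]$ with $|I|\ge m$, let $\bar x(I)$ be the average of $y(A)$ over the $m$-element subsets $A$ of $I$. The distribution of $\bar x(I)$ depends only on $|I|$, so we may define

$$\Delta_\ell=\mathbb E[F(\bar x(I))]-F(x^\star),\qquad|I|=\ell.$$

For $m\le\ell'\le|I|$, the point $\bar x(I)$ is the average of $\bar x(J)$ over the $\ell'$-element subsets $J$ of $I$. By convexity, $\Delta_m\ge\Delta_{m+1}\ge\dots\ge\Delta_T$. Our goal is to bound $\Delta_T$.

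Fix $\ell$ with $m<\ell\le T$, and let $c=\bar x([\ell])$. For $i\in[\ell]$, let $u_i$ be the average of $y(A)$ over the $m$-element sets $A\subseteq[\ell]$ that contain $i$. Let $v_i=\bar x([\ell]\setminus\{i\})$ be the average over those that do not. Note that $v_i$ is independent of $z_i$.

**Lemma 3.** *We have*

$$c=\frac1\ell\sum_{i=1}^\ell u_i=\frac1\ell\sum_{i=1}^\ell v_i,\qquad v_i-u_i=\frac\ell m(v_i-c),\qquad\frac1\ell\sum_{i=1}^\ell\mathbb E[f_i(u_i)]\le F(x^\star).$$

*Proof.* The first two equalities hold by symmetry. The next is a rearrangement of $c=\frac m\ell u_i+(1-\frac m\ell)v_i$.

For the inequality, choose $i\in[\ell]$ uniformly, and then choose $A\ni i$ uniformly. This is the same as choosing $A$ uniformly and then $i\in A$ uniformly. By the convexity of $f_i$ and the optimality of $y(A)$,

$$\frac1\ell\sum_if_i(u_i)\le\mathbb E_A\Big[\frac1m\sum_{i\in A}f_i(y(A))\Big]\le\mathbb E_A\Big[\frac1m\sum_{i\in A}f_i(x^\star)\Big]=\frac1\ell\sum_if_i(x^\star).$$

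Now take expectations over the sample. □

The next lemma is the key step. It says that averaging over $r$ additional samples halves the excess cost, up to the local complexity at sample size $r$.

**Lemma 4.** *If $r\ge1$ and $m+r\le\ell\le T$, then $\Delta_\ell\le\frac12\Delta_{\ell-r}+\frac12\varphi_r(8)$.*

*Proof.* We have $F(c)\le\frac1\ell\sum_iF(u_i)$ and $F=f_i-h_i$. Also $\mathbb E[h_i(v_i)]=0$, by independence. Lemma 3 therefore gives

$$\Delta_\ell\le\mathbb E\Big[\frac1\ell\sum_{i=1}^\ell\big(h_i(v_i)-h_i(u_i)\big)\Big].\tag{7}$$

We bound the expression inside this expectation for each fixed sample. Choose $g_i\in\mathcal G(z_i)$ with $h_i(v_i)-h_i(u_i)\le g_i\cdot(v_i-u_i)$. By Lemma 3, the expression is at most

$$Q=\frac1m\sum_{i=1}^\ell g_i\cdot(v_i-c).$$

Let $R$ be a uniformly random $r$-element subset of $[\ell]$, and let $J=[\ell]\setminus R$. The vectors $g_i$ do not depend on $R$. We have $c=\mathbb E_R[\bar x(J)]$ and $v_i=\mathbb E_R[\bar x(J)\mid i\in R]$, so

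$$v_i-c=\mathbb E_R\Big[\Big(\frac\ell r\mathbf 1\{i\in R\}-1\Big)\big(\bar x(J)-x^\star\big)\Big].$$

Subtracting $x^\star$ is allowed because the scalar factor has mean zero. Write $\bar g_S$ for the mean of the $g_i$ over a set $S$. Substituting in $Q$ gives

$$Q=\mathbb E_R\Big[\frac{\ell-r}m\,(\bar g_R-\bar g_J)\cdot\big(\bar x(J)-x^\star\big)\Big].$$

Now apply (4), and then (3) together with $\ell-r\le2m$:

$$Q\le\tfrac12\,\mathbb E_R\big[F(\bar x(J))-F(x^\star)\big]+\tfrac12\,\mathbb E_R\,\Phi\big(4(\bar g_R-\bar g_J)\big).\tag{8}$$

It remains to symmetrize the last term. We have $r\le T-m\le m\le|J|$. So we can draw a uniformly random sequence of $2r$ distinct indices $i_1,\dots,i_r,i'_1,\dots,i'_r$, and set $R=\{i_1,\dots,i_r\}$. Given $R$, the mean of each $g_{i'_a}$ is $\bar g_J$. Exchanging $i_a$ with $i'_a$ preserves the distribution of the sequence. Hence, using the convexity of $\Phi$ twice,

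$$\mathbb E\,\Phi\big(4(\bar g_R-\bar g_J)\big)\le\mathbb E\,\Phi\Big(\frac4r\sum_{a=1}^r\epsilon_a(g_{i_a}-g_{i'_a})\Big)\le\mathbb E\,\Phi\Big(\frac8r\sum_{a=1}^r\epsilon_ag_{i_a}\Big).$$

For fixed indices, bound the expectation over the signs by its maximum over all choices of $g_{i_a}\in\mathcal G(z_{i_a})$. The indices are distinct, so the expectation of this maximum over the sample is $\varphi_r(8)$. The first term of (8) has expectation $\frac12\Delta_{\ell-r}$. Substituting in (7) completes the proof. □

A crude bound is enough to start the recursion.

**Lemma 5.** *We have $\Delta_m\le\frac12\varphi_1(8)$.*

*Proof.* Let $y=y([m])$. By its optimality, there are $g_i\in\mathcal G(z_i)$ such that

$$F(y)-F(x^\star)\le\frac1m\sum_{i=1}^m\big(h_i(x^\star)-h_i(y)\big)\le\frac1m\sum_{i=1}^m(-g_i)\cdot(y-x^\star).$$

Applying (4) to each term and rearranging gives $F(y)-F(x^\star)\le\frac1m\sum_i\Phi(-2g_i)$. Since $\Phi\ge0$, we have $\Phi(-2g_i)\le2\,\mathbb E_\epsilon\Phi(2\epsilon g_i)$. Thus $\Delta_m\le2\varphi_1(2)$, which is at most $\frac12\varphi_1(8)$ by (3). □

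We can now prove the main theorems.

*Proof of Theorem 5.* The sum of the $r_j$ is an integer, so it is at most $\lfloor T/2\rfloor=T-m$. Apply Lemma 4 with $r=r_1,\dots,r_k$ in turn, starting at $\ell=T$. The remaining term is at most $2^{-k}\Delta_m$, and Lemma 5 gives (5).

For (6), take $k=\lfloor\sqrt T/2\rfloor$. Then $\sum_{j\le k}r_j\le\pi^2T/24<T/2$. Also $r_{k+1}=1$, so the last term of (5) is the $(k+1)$-th term of (6). □

*Proof of Theorem 1.* Use the dual ball of radius $\sigma$ as the envelope. With the $r_j$ of (6), Lemma 2 gives

$$\varphi_{r_j}(8)=\psi_{r_j}(8\sigma)\le\psi_T(16\sqrt8\,j\sigma)\le\psi_T(46j\sigma).$$

This proves the first bound. For the second, apply (5) with every $r_j$ equal to $\lfloor T/(2k)\rfloor\ge T/(4k)$. Lemma 2 gives $\varphi_{r_j}(8)\le\psi_T(32\sqrt k\,\sigma)$, and we also have $\varphi_1(8)\le8\sigma D$. □

### 3.1 Strongly Convex Objectives

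For a strongly convex objective we can run the recursion one sample at a time. This gives a small constant, and it needs only assumption 3a.

*Proof of Theorem 3.* Fix $m<\ell\le T$, and put $\rho^2=\frac1\ell\sum_i\mathbb E\|v_i-c\|^2$. Apply (2) with $x=c$ and $y=v_i$, and average over $i$. The linear terms cancel because $c$ is the mean of the $v_i$. So

$$\Delta_{\ell-1}-\Delta_\ell\ge\tfrac\lambda2\rho^2.\tag{9}$$

Since $v_i$ is independent of $z_i$, we have $\mathbb E f_i(v_i)=\mathbb EF(v_i)$ and $\mathbb E\|\hat g(v_i,z_i)\|_\star^2\le G^2$. By Lemma 3, convexity, and the Cauchy–Schwarz inequality,

$$\Delta_{\ell-1}\le\frac1\ell\sum_i\mathbb E\big[f_i(v_i)-f_i(u_i)\big]\le\frac1\ell\sum_i\mathbb E\big[\hat g(v_i,z_i)\cdot(v_i-u_i)\big]\le\frac\ell m\,G\rho.\tag{10}$$

Combining (9) and (10) gives

$$\Delta_{\ell-1}-\Delta_\ell\ge\frac{\lambda m^2}{2G^2\ell^2}\,\Delta_{\ell-1}^2.$$

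We may assume that $\Delta_T>0$. Dividing by $\Delta_\ell\Delta_{\ell-1}\le\Delta_{\ell-1}^2$, we get

$$\frac1{\Delta_\ell}-\frac1{\Delta_{\ell-1}}\ge\frac{\lambda m^2}{2G^2\ell^2}.$$

Sum over $\ell$, using $\ell^{-2}\ge\frac1\ell-\frac1{\ell+1}$, and bound $\Delta_m$ by Lemma 1:

$$\frac1{\Delta_T}\ge\frac\lambda{2G^2}\left(1+\frac{m^2(T-m)}{(m+1)(T+1)}\right).$$

For $T=2m$, the last fraction is $\frac{m^3}{(m+1)(2m+1)}\ge\frac{2m-3}4$. For $T=2m-1$, it is $\frac{m(m-1)}{2(m+1)}\ge\frac{m-2}2$. In both cases it is at least $\frac{T-3}4$. Hence $1/\Delta_T\ge\lambda(T+1)/(8G^2)$. □

Theorem 3 also has an online consequence. Suppose that a decision-maker sees each i.i.d. loss in full, and plays Half-Sample-ERM on the past losses. Its stochastic regret is then at most $8G^2(1+\log T)/\lambda$, in every norm. This is the order of the lower bound in Theorem 2 of Hazan and Kale [2014].

### 3.2 Other Forms of Curvature

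Any upper bound on $\Phi$ yields a rate for the same algorithm. We give two examples. In both, $p=q/(q-1)$, and the Lipschitz constant of $F$ plays no role.

**Corollary 1.** *Let $F$ be $(\lambda,q)$-uniformly convex in any norm, with $q\ge2$. Suppose that $h(\cdot,z)$ is $\sigma(z)$-Lipschitz, where $\mathbb E[\sigma(Z)^p]\le\sigma^p$. Then, for an absolute constant $C$,*

$$\mathbb E[F(\bar x)]-F(x^\star)\le\frac{C\sigma^p}{(\lambda T)^{p-1}}.$$

*Proof.* We use the standard duality between uniform convexity and smoothness. Let $x_w$ attain the maximum defining $\Phi(w)$. Then $w$ is a subgradient of $F$ at $x_w$. By (2) and Young's inequality,

$$\Phi(w+b)\le\Phi(w)+b\cdot(x_w-x^\star)+\frac{\|b\|_\star^p}{p\lambda^{p-1}}.$$

Take the dual ball of radius $\sigma(z)$ as the envelope, and add the terms $\frac sr\epsilon_ag_a$ one at a time. The middle term has mean zero at each step. So $\varphi_r(s)\le s^p\sigma^p/(\lambda r)^{p-1}$. Now apply (6), using $p\le2$ and $r_j\ge T/(8j^2)$. □

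**Corollary 2.** *Let the norm be Euclidean and the noise be $\sigma$-Lipschitz. Suppose that $F(x)-F(x^\star)\ge\frac\lambda q\|x-x^\star\|^q$ on $\mathcal K$, for some $q>1$. Then, for a constant $C_q$ depending only on $q$,*

$$\mathbb E[F(\bar x)]-F(x^\star)\le\frac{C_q}{\lambda^{p-1}}\left(\frac{\sigma^2}T\right)^{p/2}.$$

*Proof.* The growth condition gives $\Phi(w)\le\|w\|^p/(p\lambda^{p-1})$. By the Khintchine–Kahane inequality, $\psi_T(s)=O_q\big(\lambda^{1-p}s^pT^{-p/2}\big)$. Apply Theorem 1. □

## 4 High Probability Bounds

We now prove Theorem 4. The algorithm computes several independent candidates, and selects one by a median-of-means tournament in the style of Lugosi and Mendelson [2020].

Let $k$ be the least odd positive integer with $(1+k^2/4)e^{-k/8}\le\delta$, so that $k=O(\log(2/\delta))$. If $T<2k$, any point satisfies the theorem by Lemma 1. Otherwise, form $2k$ disjoint blocks of $n=\lfloor T/(2k)\rfloor$ samples each.

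Run Half-Sample-ERM on each of the first $k$ blocks, obtaining $x_1,\dots,x_k$. Say that $x_a$ *beats* $x_b$ if it has strictly smaller empirical cost on a majority of the other $k$ blocks. Return a candidate that is beaten by the fewest others.

*Proof of Theorem 4.* Put $\varepsilon=G^2/(\lambda n)$ and $\Gamma_a=F(x_a)-F(x^\star)$. Call $x_a$ *good* if $\Gamma_a\le32\varepsilon$, and *bad* if $\Gamma_a>256\varepsilon$. By Theorem 3 and Markov's inequality, each candidate is good with probability at least $3/4$. By Hoeffding's inequality, a majority are good except with probability $e^{-k/8}$.

Condition on the candidates, and fix a good $x_a$ and a bad $x_b$. Then $\Gamma_b-\Gamma_a\ge\Gamma_b/2$, and (2) gives $\|x_a-x_b\|^2\le8\Gamma_b/\lambda$. By convexity,

$$|f(x_b,z)-f(x_a,z)|\le\max\big\{\|\hat g(x_a,z)\|_\star,\|\hat g(x_b,z)\|_\star\big\}\,\|x_a-x_b\|.$$

So the average of $f(x_b,z)-f(x_a,z)$ over a test block has mean at least $\Gamma_b/2$. Its variance is at most $2G^2\|x_a-x_b\|^2/n\le16\varepsilon\Gamma_b$. By Chebyshev's inequality, it is nonpositive with probability at most $64\varepsilon/\Gamma_b\le1/4$. Hence $x_a$ beats $x_b$ except with probability $e^{-k/8}$.

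There are at most $k^2/4$ such pairs. Thus, with probability at least $1-\delta$, every bad candidate is beaten by at least $(k+1)/2$ others. No two candidates beat each other, so some candidate is beaten by at most $(k-1)/2$ others. The output is therefore not bad, and its excess cost is at most $256\varepsilon\le1024\,kG^2/(\lambda T)$. □

## 5 Lower Bounds for Every Objective

In this section we prove Theorem 2. The hard problem hides the perturbation in $3T$ signs, of which the algorithm sees at most a third.

Let $N=3T$, and let $g_1,\dots,g_N$ attain $\psi_N(\sigma/2)$. Draw $\theta\in\{-1,1\}^N$ uniformly. Given $\theta$, let $Z$ be uniform on $[N]$, and set

$$f(x,z)=F(x)+\theta_z\,g_z\cdot(x-x^\star).$$

These losses are convex, and their mean is $F_\xi$ with $\xi=\frac1N\sum_i\theta_ig_i$. The noise is linear with slope $\theta_zg_z-\xi$, so it is $\sigma$-Lipschitz. By the definition of $\Phi$ and the symmetry of $\theta$,

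$$\mathbb E[\min F_\xi]=F(x^\star)-\mathbb E\,\Phi(-\xi)=F(x^\star)-\psi_{3T}(\sigma/2).\tag{11}$$

**Lemma 6.** *The output $\bar x$ of any algorithm, possibly randomized, satisfies $\mathbb E[F_\xi(\bar x)]\ge F(x^\star)-\psi_T(\sigma/6)$.*

*Proof.* We may reveal to the algorithm the sampled indices and their signs. Let $O$ be the set of sampled indices, and let $\xi_O=\frac1N\sum_{i\in O}\theta_ig_i$. Condition on the revealed information and on the random seed of the algorithm. Then $\bar x$ is fixed, and the unseen signs have mean zero. The conditional expectation of $F_\xi(\bar x)$ is therefore

$$F(\bar x)+\xi_O\cdot(\bar x-x^\star)\ge F(x^\star)-\Phi(-\xi_O).$$

The set $O$ is independent of $\theta$ and has at most $T$ elements. Moreover $\xi_O=\frac1T\sum_{i\in O}\theta_i\,(g_i/3)$, and $\|g_i/3\|_\star\le\sigma/6$. Padding with zero vectors gives $\mathbb E\,\Phi(-\xi_O)\le\psi_T(\sigma/6)$. □

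*Proof of Theorem 2.* By (11) and Lemma 6, the expected excess cost is at least $\psi_{3T}(\sigma/2)-\psi_T(\sigma/6)$. Lemma 2 gives $\psi_{3T}(\sigma/2)\ge\psi_T(\sigma/4)$. Property (3) gives $\psi_T(\sigma/6)\le\frac23\psi_T(\sigma/4)$. This proves part 1.

The first claim of part 2 follows from (11) and the last inequality of Lemma 2. For the second claim, fix $\xi$, and let $\Phi_\xi$ be the centered conjugate of $F_\xi$. For any finitely supported random vector $w$ with mean zero,

$$\mathbb E_w\Phi_\xi(w)=\mathbb E_w\max_{x\in\mathcal K}\{w\cdot(x-x^\star)-F_\xi(x)\}+\min F_\xi\le\mathbb E_w\Phi(w-\xi),$$

because $\min F_\xi\le F(x^\star)$. By convexity, $\Phi(w-\xi)\le\frac12\Phi(2w)+\frac12\Phi(-2\xi)$. Maximizing over the signed averages $w$ in (1) gives

$$\psi_T(F_\xi,s)\le\tfrac12\psi_T(2s)+\tfrac12\Phi(-2\xi).$$

Finally, $\mathbb E\,\Phi(-2\xi)\le\psi_{3T}(\sigma)\le\psi_T(\sigma)\le\psi_T(2s)$ whenever $s\ge\sigma/2$. □

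### 5.1 Dependence on the Curvature

Adding a linear function preserves uniform convexity, so Theorem 2 also gives minimax lower bounds for the classes in Corollary 1. Work in $\ell_q^d$ with $d\ge T$, on a sufficiently large ball. Let $F$ be a multiple of $\lambda\|x\|_q^q$, with a factor depending only on $q$, chosen so that $F$ is $(\lambda,q)$-uniformly convex. Taking $g_t=se_t$ in (1) gives $\psi_T(s)=\Omega_q\big(s^p/(\lambda T)^{p-1}\big)$. Thus the rate in Corollary 1 is optimal for every $q\ge2$.

The theorem also shows that, in a general norm, strong convexity is worth more than quadratic growth at the minimizer. Take $F(x)=\frac\lambda2\|x\|_\infty^2$ on a sufficiently large cube, with $d\ge T$. The same choice of $g_t$ gives $\psi_T(s)\ge s^2/(2\lambda)$, which does not decrease with $T$. By contrast, the proof of Corollary 1 gives $\psi_T(s)\le s^2/(\lambda T)$ for every objective that is $\lambda$-strongly convex in the same norm.

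## 6 Conclusions

For convex losses with Lipschitz noise, the estimation error of an objective is described by its response to random linear perturbations. Averaging half-sample minimizers attains this error, up to the gap between Theorems 1 and 2, without knowing the norm, the curvature or the noise level. In particular, when the losses are observed in full, the $O(1/T)$ rate for strongly convex objectives holds in every norm with an absolute constant.

Two questions are left open here. First, can the series in Theorem 1 be replaced by a single term $C\psi_T(F,C\sigma)$, for this or another estimator? This would close the gap for objectives whose local complexity grows very quickly with the noise level, such as those with a sharp minimum. Second, Theorem 4 multiplies the expected bound by $\log(2/\delta)$. For a general objective, can the cost of high confidence be made an additive term, separate from the local complexity?
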